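\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\{0,1\}^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\COND}{\mathsf{COND}}
\newcommand{\SUB}{\mathsf{SUBCOND}}
\newcommand{\Main}{\mathsf{SwapEstimate}}
\newcommand{\Ratio}{\mathsf{Ratio}}
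\newcommand{\Trial}{\mathsf{Trial}}
\newcommand{\Cut}{\mathsf{Cut}}

\title{Distance Estimation with Polylogarithmically Many 2-CNF Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance estimation asks for the total variation distance between two unknown distributions on $\bn$, within $\pm\eps$. When samples can be conditioned on unit clauses (the $\SUB$ model), polynomially many queries suffice and $\Omega(n/\log n)$ are necessary. We show that clauses of width two give an exponential saving: $O(\log^9 n)\cdot\poly(1/\eps)$ queries suffice for every pair of distributions. Each query conditions on the union of a subcube and a point. The proof rests on a structural fact about revealing the coordinates of an arbitrary distribution in random order. With a fixed order, $n^{\Omega(1)}$ such queries are needed.

A dichotomy follows. For every fragment of CNF that contains the unit clauses, distance estimation needs $\Omega(n/\log n)$ queries if the fragment is Horn or dual Horn, and polylogarithmically many otherwise. We also show that estimating the probability of a single sample needs $\Omega(n^{1/3})$ 2-CNF queries, so the usual route to distance estimation cannot give our bound.
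\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Let $\cP$ and $\cQ$ be unknown distributions on $\bn$. Their total variation distance is
\[
d_{TV}(\cP,\cQ)=\frac12\sum_{x\in\bn}|\cP(x)-\cQ(x)|,
\]
and we want to approximate it within $\pm\eps$ with probability $1-\delta$. With ordinary samples this takes $\Omega(2^n/n)$ draws \citep{VV11}. The conditional sampling model avoids that cost by letting the algorithm name a set and draw a sample conditioned on it \citep{CFGM16,CRS15}.

The cost then depends on which sets may be named, and two extremes have been studied. If all sets are allowed, $O(\log n)\cdot\poly(1/\eps)$ queries suffice \citep{AFL25}, using unstructured random subsets of the domain. If only subcubes are allowed, a condition is a list of unit clauses, which is easy to hand to a sampler for a CNF formula. \citet{KMP25} gave a polynomial-query estimator in this model, $\SUB$, and applied it to such samplers. They also observed that $\Omega(n/\log n)$ queries are unavoidable there.

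How complicated must the conditions be before the dependence on $n$ becomes polylogarithmic? We show that it is enough to go from clauses of width one to clauses of width two.

\begin{theorem}\label{thm:main}
Let $\cP,\cQ$ be any distributions on $\bn$, $n\ge2$, and let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, the algorithm $\Main(\cP,\cQ,\eps,\delta)$ returns a number within $\eps$ of $d_{TV}(\cP,\cQ)$. It makes
\[
O(\log^9 n)\cdot\poly(1/\eps)\cdot\log(2/\delta)
\]
conditional queries. Every conditioning set is the union of a subcube and a point, and is the solution set of a 2-CNF formula with at most $2n$ clauses and no auxiliary variables.
\end{theorem}

Some power of $\log n$ is necessary, because $\tilde\Omega(\log n)$ queries are needed even when all sets are allowed \citep{CCK24}.

Theorem~\ref{thm:main} is the main step in a classification of conditioning languages (Theorem~\ref{thm:class}), summarized in Table~\ref{tab}. The table also covers \emph{evaluation}, the task of estimating the probability of a given sample. For languages made of clauses the classification is complete. Among general Boolean constraint languages, one entry remains open.

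\begin{table}[h]
\centering
\caption{Queries needed at a small constant accuracy. Unit clauses are always available.}\label{tab}
\begin{tabular}{lcc}
\toprule
Conditions & Distance estimation & Evaluation\\
\midrule
Horn, or dual Horn (includes $\SUB$) & $\Omega(n/\log n)$ & $\Omega(n^{1/3})$\\
Parities of width two & open & $\Omega(n^{1/3})$\\
2-CNF & $O(\log^9 n)$ & $\Omega(n^{1/3})$\\
Every other language & $\tilde O(\log n)$ & $\tilde O(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

We now outline the proof of Theorem~\ref{thm:main}. The estimators cited above draw $x\sim\cQ$ and evaluate $\cP(x)$ and $\cQ(x)$. The table rules this out, so we estimate only their ratio. We do so by comparing $x$ with a random subcube around a second sample $y$. The comparison is informative when the subcube has about the same mass as $x$.

The difficulty is that such a subcube may be hard to find. Fixing one more coordinate of $y$ can divide the mass by a power of $n$. For example, take $m=\sqrt n$ independent blocks of length $m$, each with a single uniformly placed one. If $y$ is revealed from left to right, each of the masses $m^{-1/2},m^{-3/2},\dots$ is approached within a constant factor with probability only $O(n^{-1/4})$. This obstacle defeats every algorithm that uses a fixed order (Proposition~\ref{prop:prefix}).

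Our main technical result, Lemma~\ref{lem:levels}, says that a random order removes the obstacle for \emph{every} distribution, except at polylogarithmically many scales. Since the exceptional scales are so few, a typical $x$ at one of them shares its scale with many other samples, and can be compared with those directly.

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:class} gives the classification, and Section~\ref{sec:concl} lists what remains open. The Appendix contains the deferred proofs.

\section{RELATED WORK}\label{sec:related}

Equivalence testing is the easier task of telling $\cP=\cQ$ from $d_{TV}(\cP,\cQ)>\eps$. With unrestricted conditioning, \citet{FJOPS15} solved it with $\tilde O(\log n)$ queries at fixed $\eps$. \citet{AFL25} obtained $O(\log n)$ for evaluation and for distance estimation. Both papers use binary search to find a random set whose mass is comparable to that of a given point, and comparisons between points and sets go back to \citet{CRS15}. We use the same plan. What is new is that random subcubes can play the role of the random sets.

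Subcube conditioning was proposed by \citet{CRS15} and \citet{BC18}. In that model equivalence testing takes $\tilde O(n/\eps^2)$ queries \citep{AFL24}. The cubic dependence on $n$ in the distance estimator of \citet{KMP25} was made quadratic by \citet{Adar25} and by \citet{PTXZ26}. Conditioning on two points, implemented by added clauses, underlies the sampler tester of \citet{CM19}.

Two further ingredients have precedents. Lemma~\ref{lem:swap} is an acceptance-ratio identity in the style of \citet{Bennett76}. Our entropy potential is a multiplicative version of the pinning lemma \citep{Montanari08,RT12}, which \citet{AGR24} applied along a random order.

\paragraph{Lower Bounds}
Neither subcubes nor pairs of points suffice alone. Subcubes need $\Omega(n/\log n)$ queries \citep{CDKS20,KMP25}, and pairs need $\tilde\Omega(\sqrt n)$ even to test identity with a known distribution \citep{CRS15}. Our bound for Horn conditions follows \citet{CDKS20} in hiding a distribution on $[n]$ among rare coordinates.

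\section{NOTATIONS AND PRELIMINARIES}\label{sec:prelim}

Entropies and divergences are in nats, and $H(p)$ is the binary entropy. For $y\in\bn$ and $S\subseteq[n]$, let $[y]_S$ be the subcube of strings that agree with $y$ on $S$. When a point $x$ is fixed, we write $V^+=V\cup\{x\}$. The \emph{level} of a point in the support of $\cQ$ is $\lev(x)=\lfloor\ln(1/\cQ(x))\rfloor$.

\begin{definition}
The oracle $\COND(\cD,A)$ returns an independent sample from $\cD$ conditioned on $A\subseteq\bn$.
\end{definition}

If $\cD(A)=0$, our algorithms tolerate any answer, and our lower bounds hold even if the oracle reports this fact.

For a subcube $V=[y]_S$, the set $V^+$ is defined by a 2-CNF formula. This is clear if $x\in V$. Otherwise pick $j\in S$ with $x_j\ne y_j$ and take the clauses
\begin{equation}\label{eq:2cnf}
(z_j=x_j)\Rightarrow(z_i=x_i)\quad(i\in[n]),\qquad
(z_j=y_j)\Rightarrow(z_i=y_i)\quad(i\in S).
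\end{equation}

\begin{definition}
The \emph{chain} of a string $y$ and a permutation $\pi$ of $[n]$ consists of $V_t=[y]_{\{\pi(1),\dots,\pi(t)\}}$ for $0\le t\le n$. We also put $V_{n+1}=\emptyset$.
\end{definition}

We use the inequalities of Markov, Chebyshev, Chernoff and Hoeffding, and Kolmogorov's maximal inequality for martingales. We also use that, for distributions $\nu,\mu$ and disjoint events $E_1,E_2,\dots$,
\begin{equation}\label{eq:hell}
\sum_i\Big(\sqrt{\nu(E_i)}-\sqrt{\mu(E_i)}\Big)^2\le \mathrm{KL}(\nu\|\mu).
\end{equation}

\subsection{Distance Approximation}

Since
\begin{equation}\label{eq:tv}
d_{TV}(\cP,\cQ)=1-\E_{x\sim\cQ}\big[\min\{1,\cP(x)/\cQ(x)\}\big],
\end{equation}
it is enough to estimate likelihood ratios. Fix $x$ with $\cP(x),\cQ(x)>0$. For $(\cD,\cD')$ equal to $(\cP,\cQ)$ or $(\cQ,\cP)$, define
\begin{equation}\label{eq:alpha}
\alpha_{\cD}(V)=\frac{\cD(x)}{\cD(V^+)}\cdot\frac{\cD'(V)}{\cD'(V^+)}.
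\end{equation}
This is the probability that $\COND(\cD,V^+)$ returns $x$ and $\COND(\cD',V^+)$ returns a point of $V$.

\begin{lemma}\label{lem:swap}
Let $\mathcal V$ be a family of disjoint sets. Let $V(y)$ be the member containing $y$, or $\emptyset$ if there is none, and put $s_{\cD}=\E_{y\sim\cD}[\alpha_{\cD}(V(y))]$. Then $s_{\cP}=\frac{\cP(x)}{\cQ(x)}\,s_{\cQ}$.
\end{lemma}
\begin{proof}
For both choices of $\cD$ we have $s_{\cD}=\cD(x)\sum_{V\in\mathcal V}\frac{\cP(V)\cQ(V)}{\cP(V^+)\cQ(V^+)}$.
\end{proof}

\section{$\Main$: A DISTANCE ESTIMATION ALGORITHM}\label{sec:alg}

Let $C_0$ be a sufficiently large absolute constant. The algorithm and its three subroutines share the parameters
\[
\kappa=\frac{\eps}{60},\quad
L=\Big\lceil C_0\Big(\ln n+\frac1\kappa\Big)\Big\rceil,\quad
r_1=\frac{\kappa^4}{16L^9},\quad
r_2=\frac{\kappa^4}{1100L^2},\quad
\eta=\frac{\kappa r_2}{201}.
\]

\begin{algorithm}[ht]
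\DontPrintSemicolon
\caption{$\Main(\cP,\cQ,\eps,\delta)$}
$m\gets\lceil 2\ln(2/\delta)/\eps^2\rceil$\;
\For{$i=1$ \KwTo $m$}{
  draw $x\sim\cQ$ and set $g_i\gets\Ratio(x)$\;
}
\Return $1-\frac1m\sum_i g_i$\;
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Ratio(x)$}
\For{mode $j=1$ \KwTo $2$}{
  $N_j\gets\lceil 1/(\kappa^3r_j)\rceil$\;
  $\hat s_{\cP}\gets$ the mean of $N_j$ calls to $\Trial(\cP,\cQ,x,j)$\;
  $\hat s_{\cQ}\gets$ the mean of $N_j$ calls to $\Trial(\cQ,\cP,x,j)$\;
  \lIf{$\hat s_{\cQ}\ge r_j/2$}{\Return $\min\{1,\hat s_{\cP}/\hat s_{\cQ}\}$}
}
\Return $0$\;
\end{algorithm}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Trial(\cD,\cD',x,j)$}
draw $y\sim\cD$\;
\leIf{$j=1$}{$V\gets\{y\}$}{$V\gets\Cut(x,y)$}
$z\gets\COND(\cD,V^+)$ and $z'\gets\COND(\cD',V^+)$\;
\Return $1$ if $z=x$ and $z'\in V$, and $0$ otherwise\;
\end{algorithm}

\begin{algorithm}[ht]
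\DontPrintSemicolon
\caption{$\Cut(x,y)$}
draw a uniform permutation $\pi$ and a uniform $\tau\in[1/50,1/25]$\;
let $(V_t)$ be the chain of $y$ and $\pi$, and set $lo\gets-1$, $hi\gets n+1$\;
\While{$hi-lo>1$}{
  $t\gets\lfloor(lo+hi)/2\rfloor$\;
  $\hat c\gets$ the frequency of $x$ in $\lceil\eta^{-2}\ln(2L/\eta)\rceil$ calls to $\COND(\cQ,V_t^+)$\;
  \leIf{$\hat c\ge\tau$}{$hi\gets t$}{$lo\gets t$}
}
\Return $V_{hi}$\;
\end{algorithm}

\subsection{High-Level Overview}

\subsubsection{Outline of the $\Main$ and $\Ratio$ routines}
$\Main$ averages estimates of the quantity inside \eqref{eq:tv}. $\Ratio$ runs two experiments that differ only in the roles of $\cP$ and $\cQ$. By Lemma~\ref{lem:swap}, their success probabilities are in the ratio $\cP(x):\cQ(x)$, up to the error of the binary search. Mode 1 compares $x$ with random points, and mode 2 compares it with random subcubes. The first mode that succeeds often enough supplies the answer.

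\subsubsection{Outline of the $\Cut$ subroutine}
$\Cut$ looks for the first subcube in a random chain whose $\cQ$-mass is at most a constant times $\cQ(x)$. It uses $\cQ$ in both experiments, so both use the same family of subcubes. We must show that this subcube is, often enough, not much lighter than $x$.

For a product distribution, the logarithm of the inverse mass behaves like a random walk. Unlikely values cause long \emph{jumps}, and likely values cause short \emph{slides}. In a random order the two are interleaved at random, so a given target is crossed by a slide with reasonable probability. For a general distribution we consider stretches of the chain that carry about $L^3$ nats. On each stretch, either the revealed values are nearly independent, or the average entropy of a coordinate is expected to fall by a noticeable \emph{factor}. The second case can occur only polylogarithmically many times in expectation.

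\subsection{Theoretical Analysis}

Theorem~\ref{thm:main} follows from the guarantee for $\Ratio$ below, which we prove afterwards.

\begin{lemma}\label{lem:ratio}
For $x\sim\cQ$, we have $\E\,\big|\Ratio(x)-\min\{1,\cP(x)/\cQ(x)\}\big|\le 29\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $g_i$ are independent and lie in $[0,1]$. By \eqref{eq:tv} and Lemma~\ref{lem:ratio}, their mean is within $\eps/2$ of $1-d_{TV}(\cP,\cQ)$. By Hoeffding's inequality, their average is within $\eps/2$ of their mean with probability $1-\delta$.

A trial makes three queries in mode 1 and $O(L\eta^{-2}\ln(L/\eta))$ in mode 2. One call to $\Ratio$ therefore makes $(L^9+L^7\ln L)\poly(1/\kappa)$ queries. Since $L=O(\log n+1/\eps)$, the stated bound follows. Every query has the form $V^+$, which is covered by \eqref{eq:2cnf}.
\end{proof}

The next lemma is the heart of the analysis. It concerns a single distribution and makes no assumption about it.

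\begin{lemma}[Level lemma]\label{lem:levels}
Let $\cQ$ be a distribution on $\bn$, and let $T$ be a subset of its support. There is a set $\cX$ of at most $L^9/\kappa$ integers with the following property. Suppose that the integer $\ell\ge0$ is not in $\cX$ and that
\begin{equation}\label{eq:tail}
\cQ(\{y\in T:\lev(y)\ge\ell\})\ge5\kappa.
\end{equation}
Then, with probability at least $\kappa/L^2$ over $y\sim\cQ$ and a uniform $\pi$, the chain contains a subcube $V$ with
\[
e^{-\ell-3}\le\cQ(V)\le e^{-\ell+2}\qquad\text{and}\qquad\cQ(T\mid V)\ge\kappa.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Fix $x$ with $\cQ(x)>0$, and put $g=\cP(x)/\cQ(x)$. If $g=0$, then $\Trial(\cP,\cQ,x,j)$ never succeeds: either $V=\emptyset$, or $\cP(V)>0$ and $z\ne x$. So $\Ratio$ correctly returns $0$. From now on assume $g>0$.

\emph{Step 1: exact search.}
Let $c_t=\cQ(x)/\cQ(V_t^+)$. This is nondecreasing in $t$, and $c_{n+1}=1$. Let $t(\tau)$ be the first index with $c_t\ge\tau$. Let $s_{\cP},s_{\cQ}$ be the success probabilities in mode $j$ when $\Cut$ is replaced by the exact choice $V_{t(\tau)}$. For fixed $\pi$ and $\tau$, every string in $V_{t(\tau)}$ leads to that same set, so the chosen sets form a disjoint family. In mode 1 they are singletons. Lemma~\ref{lem:swap}, averaged over $\pi$ and $\tau$, gives $s_{\cP}=g\,s_{\cQ}$ in both modes.

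We claim that the actual success probabilities are within $\kappa r_j$ of these values. Only mode 2 needs an argument. The search has at most $L$ rounds, so with probability $1-\eta$ every $\hat c$ is within $\eta$ of the corresponding $c_t$. In that case
\[
t(\tau-\eta)\le hi\le t(\tau+\eta).
\]
Each of the two factors of $\alpha_{\cD}(V_t)$ in \eqref{eq:alpha} is monotone in $t$ and lies in $[0,1]$. A monotone function $f$ with values in $[0,1]$ satisfies $\int|f(\tau+\eta)-f(\tau-\eta)|\,d\tau\le2\eta$, and $\tau$ has density $50$. The total error is thus at most $\eta+2\cdot50\cdot2\eta=\kappa r_2$.

\emph{Step 2: a returned ratio is accurate.}
Suppose a trial succeeds with probability $s'$, where $|s'-s|\le\kappa r_j$. By Chebyshev's inequality, with probability $1-\kappa$ the empirical mean satisfies $|\hat s-s'|\le\kappa\sqrt{s'r_j}\le\kappa(s'+r_j)/2$. So with probability $1-4\kappa$, all the empirical means satisfy
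\begin{equation}\label{eq:emp}
|\hat s-s|\le\kappa(s+2r_j).
\end{equation}
Assume this. If $\hat s_{\cQ}\ge r_j/2$, then $s_{\cQ}\ge r_j/3$, and therefore
\[
|\hat s_{\cQ}/s_{\cQ}-1|\le7\kappa,\qquad|\hat s_{\cP}/s_{\cQ}-g|\le\kappa g+6\kappa.
\]
The second bound puts $\min\{1,\hat s_{\cP}/s_{\cQ}\}$ within $7\kappa$ of $\min\{1,g\}$. By the first, replacing $s_{\cQ}$ with $\hat s_{\cQ}$ adds at most $7\kappa/(1-7\kappa)\le11\kappa$. The error is at most $18\kappa$.

By \eqref{eq:emp}, a mode with $s_{\cQ}\ge r_j$ passes the test $\hat s_{\cQ}\ge r_j/2$. If no mode passes and $g<\kappa$, the output $0$ has error below $\kappa$. It remains to bound the mass of the points with $g\ge\kappa$ for which $s_{\cQ}<r_j$ in both modes.

\emph{Step 3: some mode succeeds often.}
Let $T=\{y:\cP(y)\ge\kappa\cQ(y)>0\}$, and take $\cX$ from Lemma~\ref{lem:levels}. Write $T_\ell$ for the points of $T$ at level $\ell$. Discard a point $x\in T_\ell$ if
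\begin{itemize}
\item $\cP(x)>\cQ(x)/\kappa$; or
\item $\ell$ violates \eqref{eq:tail}; or
\item $\ell\in\cX$ and $\cQ(T_\ell)<\kappa^2/L^9$.
\end{itemize}
These three sets have $\cQ$-mass at most $\kappa$, $5\kappa$ and $\kappa$. For the second, consider the smallest level that violates \eqref{eq:tail}. Let $x\in T_\ell$ be a point that is not discarded.

Suppose $\ell\in\cX$. Every $y\in T_\ell$ has $\cQ(y)\le e\cQ(x)$ and $\cP(y)\ge\kappa\cQ(x)/e\ge\kappa^2\cP(x)/e$. Hence $\alpha_{\cQ}(\{y\})\ge\kappa^2/16$, and mode 1 has $s_{\cQ}\ge\cQ(T_\ell)\kappa^2/16\ge r_1$.

Suppose $\ell\notin\cX$. With probability at least $\kappa/L^2$, the chain contains a subcube $V_t$ as in Lemma~\ref{lem:levels}. It has $e^{-3}\le\cQ(V_t)/\cQ(x)\le e^3$. So $c_t\ge1/(1+e^3)>\tau$, and $V_{t(\tau)}\supseteq V_t$. Also
\[
\cP(V_t)\ge\kappa\,\cQ(T\cap V_t)\ge\kappa^2e^{-3}\cQ(x)\ge\kappa^3e^{-3}\cP(x).
\]
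Hence $\alpha_{\cQ}(V_{t(\tau)})\ge\tau\kappa^3/22\ge\kappa^3/1100$, and mode 2 has $s_{\cQ}\ge r_2$.

The expected error is therefore at most $18\kappa+4\kappa+7\kappa$.
\end{proof}

To prove the level lemma, put
\[
M=200L^3,\qquad\rho=\frac1{50\sqrt M},\qquad\zeta=\frac{\rho}{80M}.
\]
The independent case is the following lemma, proved in Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:walk}
Let $p_1,\dots,p_n\in[0,1/2]$ satisfy $h=\frac1n\sum_iH(p_i)\ge1/n$. Consider a walk from $0$ with independent steps. Each step picks a uniform $i\in[n]$, and adds $\ln\frac1{p_i}$ with probability $p_i$ and $\ln\frac1{1-p_i}$ otherwise. For every $a\in[M,2M]$, with probability at least $\rho$ the walk visits $[a,a+1]$ within $\lceil4M/h\rceil$ steps.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Draw $y\sim\cQ$ and independent uniform indices $i_1,i_2,\dots\in[n]$. Let $\cF_t$ be generated by the observations $Z_1,\dots,Z_t$, where $Z_k=(i_k,y_{i_k})$, and let $C_t=[y]_{\{i_1,\dots,i_t\}}$. The order of first appearances is a uniform permutation, so the $C_t$ run through the subcubes of a random chain. Given $\cF_t$, the string $y$ has law $\cQ(\cdot\mid C_t)$. Define
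\[
W_t=\ln\frac1{\cQ(C_t)},\qquad
h_t=\frac1n\sum_{i=1}^nH\big(\Pr[y_i=1\mid\cF_t]\big),\qquad
u_t=\cQ(T\mid C_t).
\]
Then $W_t$ increases to $W_\infty=\ln(1/\cQ(y))$, and $\E[W_{t+1}-W_t\mid\cF_t]=h_t$. The process $u_t$ is a martingale, and $h_t$ is a supermartingale by concavity of $H$. So both $\ln(h_t+1/n)$ and $-u_t^2$ are supermartingales. Their sum
\[
\Phi_t=\ln(h_t+1/n)-u_t^2
\]
stays in an interval of length $\ln(n+1)+1\le L$.

Call a time $t$ \emph{terminal} if $h_t<1/n$. Otherwise let $b_t=\lceil4M/h_t\rceil$, so that $b_th_t\le5M$. Call $t$ \emph{calm} if $\Phi_t-\E[\Phi_{t+b_t}\mid\cF_t]\le\zeta$, and \emph{rough} if not. The type of $t$ is determined by $C_t$.

\begin{claim}\label{cl:calm}
Suppose $t$ is calm, $u_t\ge2\kappa$, and $a=\ell-W_t$ lies in $[M,2M]$. Given $\cF_t$, with probability at least $\rho/16$ some $t'\ge t$ has $W_{t'}\in[\ell-2,\ell+3]$ and $u_{t'}\ge\kappa$.
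\end{claim}
\begin{proof}
Condition on $\cF_t$ and write $b=b_t$. Each of the two parts of $\Phi$ has expected drop at most $\zeta$ over the next $b$ steps. For the first part, Jensen's inequality gives $\E h_{t+b}+1/n\ge e^{-\zeta}(h_t+1/n)$. Since $h_t\ge1/n$, we get
\begin{equation}\label{eq:calm}
h_t-\E h_{t+b}\le2\zeta h_t,\qquad\E(u_{t+b}-u_t)^2\le\zeta.
\end{equation}

Let $\nu$ be the law of $(Z_{t+1},\dots,Z_{t+b})$, and let $\mu$ be the product of its marginals. For an initial segment $z$ of length $k$,
\[
\nu(z)=n^{-k}e^{-(W_{t+k}-W_t)},\qquad\mu(z)=n^{-k}e^{-\widetilde W_k},
\]
where $\widetilde W_k$ is the sum of $-\ln\Pr[y_i=v\mid\cF_t]$ over the entries $(i,v)$ of $z$. Each of these summands has mean $h_t$ under $\nu$. Therefore
\[
\mathrm{KL}(\nu\|\mu)=bh_t-\sum_{k=0}^{b-1}\E h_{t+k}\le b\,(h_t-\E h_{t+b})\le10M\zeta=\rho/8.
\]

Under $\mu$, the process $\widetilde W$ is the walk of Lemma~\ref{lem:walk}, with $p_i$ the conditional probability of the less likely value of $y_i$. Consider the initial segments that end at the first visit of $\widetilde W$ to $[a,a+1]$. They define disjoint events of total $\mu$-mass at least $\rho$. A segment with $\nu(z)/\mu(z)\notin[1/4,4]$ contributes at least $\mu(z)/4$ to the left side of \eqref{eq:hell}. Such segments therefore have $\mu$-mass at most $\rho/2$. The other segments have $\nu$-mass at least $\rho/8$, and on each of them
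\[
W_{t+k}-W_t\in[a-\ln4,\;a+1+\ln4]\subseteq[a-2,a+3].
\]
Finally, by \eqref{eq:calm} and Kolmogorov's inequality, $u$ falls below $\kappa$ during these $b$ steps with probability at most $\zeta/\kappa^2\le\rho/16$.
\end{proof}

We next show that suitable calm times exist for most $\ell$. Define \emph{checkpoints} by $\sigma_0=0$ and
\[
\sigma_{k+1}=\begin{cases}
\sigma_k+1&\text{if $\sigma_k$ is calm},\\
\sigma_k+b_{\sigma_k}&\text{if $\sigma_k$ is rough},\\
\infty&\text{if $\sigma_k$ is terminal}.
\end{cases}
\]
These are stopping times. Almost surely a terminal checkpoint is reached, and the intervals $[W_{\sigma_k},W_{\sigma_{k+1}})$ partition $[0,W_\infty)$. Let $B$ be the union of the intervals that start at rough or terminal checkpoints.

The conditional expected drop of $\Phi$ between consecutive checkpoints is nonnegative, and it exceeds $\zeta$ after a rough one. So the expected number of rough checkpoints is at most $L/\zeta$. The interval of a rough checkpoint $t$ has conditional expected length at most $b_th_t\le5M$. For the terminal checkpoint $t$, this length is the entropy of $\cQ(\cdot\mid C_t)$, which is at most $nh_t<1$. Thus the total length of $B$ satisfies
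\begin{equation}\label{eq:B}
\E|B|\le5ML/\zeta+1=O(L^{8.5}).
\end{equation}

Let $A$ be the event that no single step raises $W$ by more than $L$. There are $n$ first appearances, and each causes such a step with conditional probability at most $e^{-L}$. So $\Pr[\overline A]\le ne^{-L}\le\kappa$.

For an integer $\ell\ge2M$, let $\theta_\ell$ be the first calm checkpoint $t$ with $W_t\in[\ell-2M,\ell-M]$, or $\infty$ if there is none. Put
\[
\beta_\ell=\Pr[A,\ W_\infty\ge\ell,\ \theta_\ell=\infty].
\]
On this event, the unit interval $[\ell-M-1,\ell-M)$ lies inside $B$. Indeed, if one of its points $v$ lay in the interval of a calm checkpoint $t$, then $A$ would give $W_t\in[v-L,v]\subseteq[\ell-2M,\ell-M]$. These unit intervals are disjoint for different $\ell$, so $\sum_\ell\beta_\ell\le\E|B|$. Define
\[
\cX=\{0,\dots,2M-1\}\cup\{\ell\ge2M:\beta_\ell>\kappa\}.
\]
By \eqref{eq:B}, $|\cX|\le2M+\E|B|/\kappa\le L^9/\kappa$ when $C_0$ is large.

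Now let $\ell\notin\cX$ satisfy \eqref{eq:tail}. Then
\[
\E\big[u_{\theta_\ell}\,\mathbf 1\{\theta_\ell<\infty\}\big]=\Pr[y\in T,\ \theta_\ell<\infty]\ge5\kappa-\Pr[\overline A]-\beta_\ell\ge3\kappa.
\]
So with probability at least $\kappa$, the time $\theta_\ell$ is finite and $u_{\theta_\ell}\ge2\kappa$. Applying Claim~\ref{cl:calm} at that time gives the required subcube with probability at least $\kappa\rho/16\ge\kappa/L^2$.
\end{proof}

\subsection{The Random Order Is Necessary}

Call $[y]_{\{1,\dots,t\}}$ a \emph{prefix subcube}. Points are the case $t=n$. The estimators of \citet{KMP25}, \citet{Adar25} and \citet{PTXZ26} use only prefix subcubes. Theorem~\ref{thm:main} fails under that restriction, as we prove in Appendix~\ref{app:prefix}.

\begin{proposition}\label{prop:prefix}
If every query is a union of two prefix subcubes, then distinguishing $\cP=\cQ$ from $d_{TV}(\cP,\cQ)>0.15$ with probability $2/3$ requires $\Omega(n^{1/10})$ queries, even when $\cQ$ is known.
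\end{proposition}

\subsection{The Discrete Hypergrid $\Sigma^n$}

Encode each symbol of a finite alphabet $\Sigma$ with $\lceil\log_2|\Sigma|\rceil$ bits. A subcube of the encoding corresponds to a product set $A_1\times\dots\times A_n\subseteq\Sigma^n$. So if queries may condition on the union of a product set and a point, Theorem~\ref{thm:main} holds on $\Sigma^n$ with $\log^9(n\log_2|\Sigma|)$ in place of $\log^9n$. Note that product sets are more general than conditions that only fix symbols.

\section{CONDITIONING LANGUAGES}\label{sec:class}

A \emph{language} $\Gamma$ is a set of Boolean relations that contains the unit clauses $\{0\}$ and $\{1\}$. A \emph{$\Gamma$-query} conditions on a set defined by a conjunction of equalities and relations from $\Gamma$. Auxiliary variables are allowed and are existentially quantified, so they do not reweight the distribution.

We use the classes of \citet{Schaefer78}. The language is \emph{Horn}, \emph{dual Horn}, \emph{bijunctive} or \emph{affine} if all its relations are closed under, respectively, coordinatewise $\wedge$, $\vee$, ternary majority, or $a\oplus b\oplus c$. It is \emph{width-two affine} if it is both bijunctive and affine. An \emph{$\eps$-evaluator} is given $x\sim\cD$. With probability $1-\eps$ over $x$ and its queries, it outputs a number in $(1\pm\eps)\cD(x)$.

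\begin{theorem}\label{thm:class}
Let $\Gamma$ be a language. Distance estimators below succeed with probability $2/3$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is Horn or dual Horn, distance estimation to a sufficiently small constant accuracy requires $\Omega(n/\log n)$ $\Gamma$-queries.
\item[(b)] If $\Gamma$ is not Horn, dual Horn or width-two affine, then $O(\log^9n)\poly(1/\eps)$ $\Gamma$-queries suffice for distance estimation.
\item[(c)] If $\Gamma$ is Horn, dual Horn or bijunctive, a $0.1$-evaluator requires $\Omega(n^{1/3})$ $\Gamma$-queries. Otherwise there is an $\eps$-evaluator with $\tilde O(\log n)\poly(1/\eps)$ $\Gamma$-queries.
\end{enumerate}
If $\Gamma$ consists of clauses, exactly one of (a) and (b) applies.
\end{theorem}

The affine case needs one more algorithm. It is the method of \citet{AFL25}, with their random sets replaced by linear hashing in the manner of \citet{Stockmeyer83}. The proof is in Appendix~\ref{app:affine}.

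\begin{proposition}\label{prop:affine}
Evaluation and distance estimation can each be done with $\tilde O(\log n)\poly(1/\eps)$ queries to affine subspaces of $\mathbb F_2^n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We use two classical facts. First, a nonempty set is definable from $\Gamma$ exactly when it is closed under every operation that preserves all relations of $\Gamma$ \citep{Geiger68,BKKR69}. These operations form a clone. They are idempotent, because $\Gamma$ contains the unit clauses. Second, an idempotent Boolean clone that contains neither $\wedge$ nor $\vee$ is generated by a subset of $\{\text{majority},\ a\oplus b\oplus c\}$ \citep{Post41}.

\emph{Upper bounds.}
In case (b) the clone is generated by at most one of these two operations. If it is generated by majority, every 2-CNF set is definable, and Theorem~\ref{thm:main} applies. Otherwise every affine subspace is definable, and Proposition~\ref{prop:affine} applies. The latter also gives the upper bound in (c). A clause on $k\ge2$ variables has $2^k-1$ solutions and is not affine. So a width-two affine language of clauses has only unit clauses and is Horn, which proves the last sentence of the theorem.

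\emph{Lower bounds.}
Flipping all bits exchanges Horn and dual Horn, so we may omit the latter. We use distributions with mass $1/2$ on the zero vector and the rest on the unit vectors $e_1,\dots,e_n$. A query that contains $0$ can be simulated by rejection from at most two ordinary samples in expectation. A query that omits $0$ contains at most one $e_i$ if it is closed under $\wedge$. It contains at most two if it is closed under majority.

For (a), let $p$ be an unknown distribution on $[n]$. Put $\cP(e_i)=(p_i+1/n)/4$ and $\cQ(e_i)=1/(2n)$. Then $d_{TV}(\cP,\cQ)$ is a quarter of the distance from $p$ to the uniform distribution. A Horn query that omits $0$ has an answer that does not depend on $p$. Thus $q$ queries can be simulated with $O(q)$ samples from $p$, up to a small constant failure probability. Estimating the distance from $p$ to uniform to a small constant accuracy takes $\Omega(n/\log n)$ samples \citep{VV11}.

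For (c), let $m=\lfloor n^{2/3}\rfloor$, and let $U\subseteq[n]$ be a uniformly random set of size $m$ or $2m$. Spread mass $1/2$ evenly on $\{e_i:i\in U\}$. Given that $x\ne0$, a $0.1$-evaluator determines $|U|$ with probability at least $0.8$. Except with probability $0.03$, its input and $q$ queries can be simulated with $100q$ uniform samples from $U$ and $2q$ membership tests.

Compare this with the process in which every sample is a uniform index not seen or tested before, and every test of a new index says no. Given the history, the unexposed part of $U$ is uniform among the new indices. So for either size of $U$, the two processes can be coupled until a sample repeats or a new index tests positive. This happens with probability $O(q^2/m+qm/n)$. The second process does not depend on $|U|$, so $q=\Omega(n^{1/3})$.
\end{proof}

\section{CONCLUSION}\label{sec:concl}

Adding one point to a subcube lowers the cost of distance estimation from $\Omega(n/\log n)$ to polylogarithmic. Among fragments of CNF, the near-linear barrier holds exactly for the Horn and dual Horn ones. With 2-CNF conditions, estimating a distance is exponentially cheaper than estimating one probability.

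We did not settle distance estimation for conditions built from unit clauses and parities of width two. Nor is our exponent likely to be tight: the true exponent of $\log n$ lies between $1$ and $9$. Our constants are large, and we have not implemented the algorithm.

\appendix

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

Call a step of the first kind a jump, and a step of the second kind a slide. A step is a jump with probability $\lambda=\frac1n\sum_ip_i$. From $1/n\le h\le H(\lambda)\le2\sqrt\lambda$ we get $\lambda\ge1/(4n^2)$.

Let the steps occur at the times of a Poisson process of rate $1/\lambda$. The following three objects are then independent:
\begin{itemize}
\item the number $\Pi(t)$ of jumps up to time $t$, a Poisson process of rate $1$;
\item the jump sizes $J_1,J_2,\dots$;
\item the total $G(t)$ of the slides up to time $t$, a compound Poisson process.
\end{itemize}
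Put $\Lambda_k=J_1+\dots+J_k$. The position of the walk at time $t$ is $G(t)+\Lambda_{\Pi(t)}$. Each slide is at most $\ln2$. Since $p/2\le(1-p)\ln\frac1{1-p}\le p$ on $[0,1/2]$, we have $t/2\le\E G(t)\le t$.

Consider the following events, none of which involves $\Pi$.
\begin{enumerate}
\item[(i)] $J_1,\dots,J_{8M}\le L$. This fails with probability at most $8Me^{-L}/\lambda\le32Mn^2e^{-L}$.
\item[(ii)] $G$ grows by at least $L$ on each interval $(4Lj,4L(j+1)]$, $j$ an integer, inside $[0,9M]$. Each increment has mean at least $2L$. By the Chernoff bound, this fails with probability at most $9Me^{-L/4}$.
\item[(iii)] $G(100L^2)<M/2$. By Markov's inequality, this fails with probability at most $1/L$.
\end{enumerate}
For large $C_0$, all three hold with probability at least $1/2$. Fix $G$ and jump sizes for which they hold.

Let $t_k=\min\{t\ge0:G(t)+\Lambda_k\ge a\}$, which is nonincreasing in $k$. Let $k$ be the least integer with $t_k\le k$. By (ii), $t_0\le8M$, so $k\le8M$. By (i), $M\le a\le G(k)+kL$, so (iii) forces $k>100L^2$. By (i) and (ii), $G$ grows by at least $L\ge J_k$ during $(t_k,t_k+8L]$. Hence $t_k+8L\ge t_{k-1}>k-1$, and so
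\[
0<k-\sqrt k\le t_k\le k.
\]

Write $t_k=(1-\gamma)k$, where $0\le\gamma\le k^{-1/2}$. We use $k!\le e\sqrt k\,(k/e)^k$ and $\gamma+\ln(1-\gamma)\ge-\gamma^2$. Since $\Pi$ is independent of what we fixed,
\[
\Pr[\Pi(t_k)=k]=\frac{e^{-k}k^k}{k!}\,e^{k(\gamma+\ln(1-\gamma))}\ge\frac1{e^2\sqrt k}\ge\frac1{21\sqrt M}.
\]
On this event, the position at time $t_k$ is $G(t_k)+\Lambda_k$. It lies in $[a,a+\ln2]$, because $t_k>0$ and slides are at most $\ln2$. So the walk visits $[a,a+1]$ with probability at least $1/(42\sqrt M)$.

It remains to restrict to the first $b=\lceil4M/h\rceil$ steps. A step has mean $h$. Its second moment is at most $Lh+L^2e^{-L}\le2Lh$, since $p\ln^2p\le L^2e^{-L}$ for $p\le e^{-L}$. The sum of $b$ steps therefore has mean at least $4M$ and variance at most $10LM$. By Chebyshev's inequality it exceeds $a+1$, except with probability $10L/M$. When it does, any visit to $[a,a+1]$ has already occurred. Finally, $1/(42\sqrt M)-10L/M\ge\rho$ for large $C_0$. \qed

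\section{Proof of Proposition~\ref{prop:prefix}}\label{app:prefix}

Take $K=\Theta(n^{1/5})$ with $K(K+K^2+K^4)\le n$. Form $K$ consecutive stages of coordinates. Each stage has three consecutive segments, of lengths $K$, $K^2$ and $K^4$. For $a\in[1/2,3/2]^K$, a sample from $\cD_a$ starts as the zero string at stage $1$. At stage $j$ it does one of the following.
\begin{itemize}
\item With probability $a_j/K$, it sets a uniform bit of the first segment and stops.
\item With probability $(2-a_j)/K$, it sets a uniform bit of the second segment and stops.
\item With probability $1/K$, it stops.
\item Otherwise it sets a uniform bit of the third segment and moves to stage $j+1$.
\end{itemize}
It also stops on reaching stage $K+1$. Call the first two outcomes \emph{exits}. Let $\cQ=\cD_{(1,\dots,1)}$, and let $\cP=\cD_a$ for a uniform $a\in\{1/2,3/2\}^K$. All these distributions have the same support, and
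\[
d_{TV}(\cP,\cQ)=\sum_{j=1}^K\frac{(1-3/K)^{j-1}}{2K}\ge\frac{1-e^{-3}}6>0.15.
\]

Let $m_j=((1-3/K)/K^4)^{j-1}$. A prefix subcube of positive mass has one of the following types. It may have reached stage $j$ with no bit set there, and then its mass is in $[m_j/K,m_j]$. Or it may contain a first or second exit of stage $j$. Then it has one support point, of mass $\Theta(m_j/K^2)$ or $\Theta(m_j/K^3)$ respectively. Masses of different types differ by a factor $\Omega(K)$, in an order that does not depend on $a$.

We modify each answer by $O(1/K)$ in total variation. If the two subcubes have different types, ignore the lighter one. If the remaining subcubes have reached stage $j$ with no bit set there, also ignore the strings that exit at stage $j$.

Two exits of the same type have equal mass. So the modified answer is produced without reading $a$, except that it may run the sampling process from the start of some stage. Such a run exits at any given stage $j'$ with probability at most $2/K$, and this probability does not depend on $a$. The run reads only $a_{j'}$, to choose between the two exits. The first such choice at each stage is a fair coin, just as under $\cQ$. After $q$ queries, the transcripts under $\cP$ and under $\cQ$ are therefore within $O(q^2/K)$ in total variation. Hence $q=\Omega(\sqrt K)$. \qed

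\section{Proof of Proposition~\ref{prop:affine}}\label{app:affine}

In this appendix $\kappa$ is a sufficiently small constant multiple of $\eps$. For a distribution $\cD$ and a point $x$, let
\[
s=\sum_{y\ne x,\ \cD(y)>0}\cD(y)\,\frac{\cD(x)}{\cD(x)+\cD(y)}.
\]
Call $x$ \emph{light} if $s+\cD(x)<\kappa$. Since $s+\cD(x)\ge\frac12\Pr_{y\sim\cD}[\cD(y)\le\cD(x)]$, the light points have total mass at most $2\kappa$. We give a procedure that, with probability $1-O(\kappa)$, outputs either a number in $(1\pm O(\kappa))\cD(x)$ or, only if $x$ is light, zero.

Such a procedure is an $\eps$-evaluator. For distance estimation, run it for both $\cP$ and $\cQ$ inside \eqref{eq:tv}, and score zero when either output is zero. The light points contribute at most $4\kappa$ to $\sum_x\min\{\cP(x),\cQ(x)\}$. So the bias is $O(\kappa)$, and $O(1/\eps^2)$ points suffice.

\emph{Preliminary estimates.}
Two-point sets are affine. The quantity $s$ is the probability that $y\sim\cD$ differs from $x$ and $\COND(\cD,\{x,y\})$ returns $x$. Estimate $\cD(x)$ and $s$ within $\pm\kappa^{12}$. If the first estimate is at least $\kappa^{10}$, output it. Otherwise, if the second is below $3\kappa/4$, then $x$ is light and we output zero. In the remaining case $\cD(x)\le2\kappa^{-0}\kappa^{10}$ and $s\ge\kappa/2$, and we know $s$ within a factor $1\pm\kappa$.

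\emph{Hashing.}
Let $A_k$ be the solution set of the first $k$ of $n$ independent uniform linear equations satisfied by $x$. For $y\ne x$, the events $y\in A_k$ have probability $2^{-k}$ and are pairwise independent. Put
\[
\omega_k=\frac{2^{-k}}{\cD(x)},\qquad
X_k=\sum_{y\in A_k\setminus\{x\}}\frac{\cD(y)}{\cD(x)+\cD(y)},\qquad
R_k=\frac{\cD(A_k)}{\cD(x)}\ge X_k.
\]
Then $\operatorname{Var}X_k\le\E X_k=s\omega_k$ and $\E R_k\le1+\omega_k$. We have $\omega_0\ge\kappa^{-10}/2$. Also $\omega_n\le2/\kappa$, because $s\le2^n\cD(x)$. So there are $k_1<k_2$ in $[0,n]$ with $\omega_{k_1}\in[\kappa^{-9},2\kappa^{-9}]$ and $\omega_{k_2}\in[\kappa^{-5},2\kappa^{-5}]$. By the inequalities of Chebyshev and Markov, with probability $1-O(\kappa)$,
\[
R_{k_1}\ge2\kappa^{-7}\qquad\text{and}\qquad R_{k_2}\le\kappa^{-7}/2.
\]
The probability that $\COND(\cD,A_k)$ returns $x$ is $1/R_k$, which is nondecreasing in $k$. Run a binary search with threshold $\kappa^7$, estimating this probability within $\pm\kappa^7/4$ in each round. With probability $1-O(\kappa)$ it finds some $k\in[k_1,k_2]$, using $\tilde O(\log n)\poly(1/\kappa)$ queries.

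\emph{The estimate.}
Draw a fresh $A_k$ for this $k$. With probability $1-O(\kappa)$, we have $X_k\in(1\pm\kappa)s\omega_k$ and $R_k\le3\kappa^{-10}$. A sample $y$ from $\COND(\cD,A_k)$ equals $x$ with probability $1/R_k$. With probability $X_k/R_k$, it differs from $x$ and $\COND(\cD,\{x,y\})$ returns $x$. Both probabilities are at least $\kappa^{10}/3$. So $\poly(1/\kappa)$ queries determine $X_k$ within a factor $1\pm O(\kappa)$. Output the resulting estimate of $2^{-k}s/X_k$, which lies in $(1\pm O(\kappa))\cD(x)$. \qed

\end{document}
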